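\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amsthm}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{alg}{Algorithm}
\newtheorem*{keywords}{Keywords}

\newcommand{\mR}{\mathbb{R}}
\newcommand{\mN}{\mathbb{N}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mcH}{\mathcal{H}}
\newcommand{\mcX}{\mathcal{X}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title{Modified Fej\'er Sequences, Subgradient Flows,\\ and the Order of Douglas--Rachford Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note asks how far a modified Fej\'er sequence can move away from the subgradient flow of its
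objective function. For the subgradient method the answer is the $\ell^2$ norm of the stepsizes.
We prove that for Douglas--Rachford splitting of Lipschitz convex functions it is their $\ell^3$
norm. More precisely, we determine the worst-case distance up to absolute constants, for every
non-increasing sequence of stepsizes, every horizon, and every bound on the initial distance to the
solutions. In particular, as a time discretization the method has order exactly $2/3$, already in
dimension three.
\end{abstract}

\begin{keywords}{\small Convex optimization, Fej\'er sequences, subgradient flow,
Douglas--Rachford splitting, order of convergence}
\end{keywords}

\section{Introduction}

Lin, Rosasco, Villa, and Zhou \cite{LRVZ} observed that the subgradient, forward-backward,
incremental proximal, and Douglas--Rachford methods all satisfy one inequality, which they called
modified Fej\'er monotonicity. With diminishing stepsizes, it gives the same last-iterate rate for
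all of them. Much is now known about such rates; see \cite{Harvey,ZG} for the subgradient method and
\cite{DavisYin,AZ,LiuHu} for Douglas--Rachford splitting. The inequality also constrains the
\emph{path} of the iterates, because it is a discrete form of the variational inequality that
characterizes the subgradient flow. So the four methods follow the same curve, and one may ask
whether they follow it equally well.

We show that they do not. With stepsizes $\alpha_t$, modified Fej\'er monotonicity keeps the iterates
within $O((\sum_t\alpha_t^2)^{1/2})$ of the flow. This corresponds to order $1/2$, which is sharp for
the first three methods. For Douglas--Rachford splitting the worst-case distance is instead
proportional to $(\sum_t\alpha_t^3)^{1/3}$, which corresponds to order $2/3$. When minimizers exist
the sum can be discounted, and we find the sharp discount
(Theorems~\ref{thm:upper} and~\ref{thm:lower}). As a result, with any of the polynomially decaying
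stepsizes used in \cite{LRVZ}, the Douglas--Rachford iterates stay close to the flow for all time.
We know of no earlier order above $1/2$ for this method without smoothness or linearity, and of no
earlier example that rules out order $1$ for Lipschitz functions.

\section{Modified and Split Fej\'er Sequences}

Let $\mcH$ be a real Hilbert space and let $f\colon\mcH\to\left]-\infty,+\infty\right]$ be proper,
lower semicontinuous, and convex. We write $f_*$ for its infimum and $\mcX$ for its set of
minimizers, with $d(x,\mcX)=+\infty$ if $\mcX$ is empty. The stepsizes $\{\alpha_t\}_{t\in\mN^*}$ are
always positive and non-increasing, and
\[
\tau_1=0,\qquad \tau_{t+1}=\tau_t+\alpha_t .
\]
Given $x_1\in\dom f$, the subgradient flow is the unique continuous curve $u$, locally absolutely
continuous on $\left]0,+\infty\right[$, with $u(0)=x_1$ and $-\dot u\in\partial f(u)$ almost
everywhere. We use the following facts \cite[Chapter~III]{Brezis}. The speed $\|\dot u\|$ is
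non-increasing, and is at most $\|q\|$ for every $q\in\partial f(x_1)$. Moreover
$(f\circ u)'=-\|\dot u\|^2$, so $f\circ u$ is convex and non-increasing. The subgradient inequality
reads
\begin{equation}\label{e:evi}
(\forall x\in\dom f)\qquad \frac{d}{d\tau}\|u(\tau)-x\|^2\le -2\big(f(u(\tau))-f(x)\big).
\end{equation}
In particular, the distance from $u$ to each minimizer is non-increasing. If
$d(x_1,\mcX)\le R<+\infty$, then
\begin{equation}\label{e:decay}
\int_0^\infty \big(f(u(\sigma))-f_*\big)\,d\sigma\le \frac{R^2}{2},\qquad
\|\dot u(\tau)\|\le \frac R\tau .
\end{equation}
The first bound comes from \eqref{e:evi}. It implies the second, since
$f(u(\sigma))-f_*\ge(\tau-\sigma)\|\dot u(\tau)\|^2$ for $\sigma\le\tau$.

In the terminology of \cite{LRVZ}, a sequence $\{x_t\}\subset\dom f$ is modified Fej\'er monotone with
respect to $f$ and $\{(2\alpha_t,\xi_t)\}\subset\mR_+^2$ if
\begin{equation}\label{e:mf}
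(\forall x\in\dom f)\qquad \|x_{t+1}-x\|^2\le\|x_t-x\|^2-2\alpha_t\big(f(x_t)-f(x)\big)+\xi_t .
\end{equation}
Our starting point is a version of the classical error estimate for Euler schemes
\cite{Kobayashi,NSV}.

\begin{pro}\label{pro:l2}
If \eqref{e:mf} holds for every $t$, then $\|x_T-u(\tau_T)\|^2\le\sum_{t=1}^{T-1}\xi_t$ for every $T$.
\end{pro}

\begin{proof}
Integrating \eqref{e:evi} with $x=x_t$, and using the monotonicity of $f\circ u$, we get
\[
\|u(\tau_{t+1})-x_t\|^2\le\|u(\tau_t)-x_t\|^2-2\alpha_t\big(f(u(\tau_{t+1}))-f(x_t)\big).
\]
Add \eqref{e:mf} with $x=u(\tau_{t+1})$, and sum over $t$.
\end{proof}

Since \eqref{e:mf} forces $\xi_t\ge\|x_{t+1}-x_t\|^2$, this estimate cannot give an order above $1/2$.
We therefore introduce a variant of \eqref{e:mf} adapted to sums, in the following setting.

\begin{assumption}\label{ass}
We have $f=l+r$, where $l\colon\mcH\to\mR$ is convex and $B$-Lipschitz with $B>0$, and $r$ is proper,
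lower semicontinuous, and convex. The set $\partial r(x_1)$ has an element of norm at most $B$, and
$d(x_1,\mcX)\le R$, where $R\in\left]0,+\infty\right]$.
\end{assumption}

For example, $r$ may be $B$-Lipschitz, or the indicator function of a closed convex set containing
$x_1$. Under Assumption~\ref{ass}, $\partial f=\partial l+\partial r$ and $\|\dot u\|\le 2B$.

\begin{definition}\label{def:split}
A sequence $\{y_t\}_{t\in\mN^*}$ is split Fej\'er with respect to $(l,r)$, with errors
$\{\xi_t\}\subset\mR$, if there are vectors $v_t$ with $\|v_t\|\le B$ such that the points
\begin{equation}\label{e:mismatch}
z_1=y_1,\qquad z_{t+1}=y_{t+1}+\alpha_t(v_{t+1}-v_t)
\end{equation}
lie in $\dom r$, and the values $F_t=l(y_t)+r(z_t)$ satisfy, for all $t$ and all $x\in\dom f$,
\begin{equation}\label{e:sf}
\|y_{t+1}-x\|^2\le\|y_t-x\|^2-2\alpha_t\Big(\frac{F_t+F_{t+1}}2-f(x)\Big)+\xi_t .
\end{equation}
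\end{definition}

\begin{rem}[Comparison with modified Fej\'er sequences]
In \eqref{e:sf} the errors may be negative, so they may telescope. In exchange, $l$ and $r$ are
evaluated at different points. Bounding $\|z_t-y_t\|$ term by term would lead back to
$\sum_t\alpha_t^2$. The gain comes from the fact that $z_t-y_t$ is a discrete derivative, which is
small on average.
\end{rem}

The main result of this section is expressed through the discounted $\ell^3$ norm
\begin{equation}\label{e:S}
S_T=\Bigg(\sum_{t=1}^{T-1}\frac{\alpha_t^3}{1+B\tau_t/R}\Bigg)^{1/3},\qquad T\ge2 .
\end{equation}
Note that $S_T\ge\alpha_1$, and that there is no discount if $R=+\infty$.

\begin{thm}\label{thm:split}
Under Assumption~\ref{ass}, let $\{y_t\}$ be a split Fej\'er sequence with $y_1=x_1$. Let $T\ge2$ be
such that $2BS_T\le R$. Then
\[
\|y_T-u(\tau_T)\|\le 6BS_T+\Big(34B^2S_T^2+\sum_{t=1}^{T-1}\xi_t\Big)^{1/2}.
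\]
\end{thm}

The proof compares the sequence with a family of shifted and dilated copies of the flow, and then
averages. The device is in the spirit of Kuznetsov's error estimates for conservation laws
\cite{Kuznetsov}. Set
\[
h=S_T,\qquad \epsilon=Bh/R\in[0,1/2],\qquad H(\tau)=h+\epsilon\tau,
\]
so that $\sum_{t<T}\alpha_t^3/H(\tau_t)=h^2$. For $\delta\in[-1,1]$ and $\tau\ge0$, let
\[
\sigma_\delta(\tau)=h+\tau+\delta H(\tau)=(1+\delta)h+(1+\epsilon\delta)\tau\ \ge 0 .
\]
We write $\mE$ for the mean over $\delta\in[-1,1]$. Define
\[
k_\tau(\sigma)=\frac{(1-\epsilon)h+\epsilon\sigma}{2H(\tau)^2}\quad\text{if }
\sigma_{-1}(\tau)\le\sigma\le\sigma_1(\tau),\qquad k_\tau(\sigma)=0\quad\text{otherwise}.
\]
Then $k_\tau(\sigma_\delta(\tau))=(1+\epsilon\delta)/(2H(\tau))$. Hence, for locally integrable $g$,
\begin{equation}\label{e:kernel}
\int g(\sigma)k_\tau(\sigma)\,d\sigma=\mE\big[(1+\epsilon\delta)\,g(\sigma_\delta(\tau))\big],
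\end{equation}
and $k_\tau$ is a probability density. Finally, let $m_0=0$, $m_t=\tau_t+\alpha_t/2$ for $1\le t<T$,
and $m_T=\tau_T$. For $1\le t\le T$, put $I_t=[m_{t-1},m_t]$ and
$\pi_t(\sigma)=\int_{I_t}k_\tau(\sigma)\,d\tau$. The next lemma measures the cancellation in
\eqref{e:mismatch}.

\begin{lemma}\label{lem:cancel}
With the above notation,
\[
\int\Big\|\sum_{t=1}^T\pi_t(\sigma)(z_t-y_t)\Big\|\,d\sigma\le\frac{17}{4}Bh^2 .
\]
\end{lemma}

\begin{proof}
Let $\tau\le\tau'$. We have $k_{\tau'}\le k_\tau$ on $\left]-\infty,\sigma_1(\tau)\right]$, and both
functions have integral one. Therefore
\begin{equation}\label{e:tv}
\|k_\tau-k_{\tau'}\|_{L^1}=2\int_{\sigma_1(\tau)}^{\sigma_1(\tau')}k_{\tau'}(\sigma)\,d\sigma
\le\frac{(1+\epsilon)^2(\tau'-\tau)}{H(\tau')}\le\frac94\,\frac{\tau'-\tau}{H(\tau')} .
\end{equation}
For $2\le t\le T$, set $c_t=\alpha_{t-1}\pi_t$ and $\lambda_t=\|c_t\|_{L^1}=\alpha_{t-1}|I_t|$. The
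numbers $\lambda_t$ are non-increasing, and $|I_t|\le\alpha_{t-1}$. The function $c_t/\lambda_t$ is
the mean of $k_\tau$ over $\tau\in I_t$. For $2\le t<T$, the mean of $\tau'-\tau$ over
$I_t\times I_{t+1}$ is at most $\alpha_{t-1}$, so \eqref{e:tv} gives
\[
\|c_t-c_{t+1}\|_{L^1}\le\lambda_t-\lambda_{t+1}
+\lambda_{t+1}\Big\|\frac{c_t}{\lambda_t}-\frac{c_{t+1}}{\lambda_{t+1}}\Big\|_{L^1}
\le\lambda_t-\lambda_{t+1}+\frac94\,\frac{\alpha_{t-1}^3}{H(\tau_{t-1})}.
\]
By \eqref{e:mismatch} and summation by parts,
\[
\sum_{t=1}^T\pi_t(z_t-y_t)=c_Tv_T-c_2v_1+\sum_{t=2}^{T-1}(c_t-c_{t+1})v_t .
\]
The integral is thus at most $B(2\lambda_2+\frac94h^2)$, and $\lambda_2\le\alpha_1^2\le h^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:split}]
Let $u_\delta=u\circ\sigma_\delta$ and $\varphi_\delta=f\circ u_\delta$. We have the decomposition
\begin{equation}\label{e:decomp}
\|y_T-u_\delta(\tau_T)\|^2=\|y_1-u_\delta(0)\|^2+P_\delta+Q_\delta,
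\end{equation}
where
\begin{align*}
P_\delta&=\sum_{t=1}^{T-1}\big(\|y_{t+1}-u_\delta(m_t)\|^2-\|y_t-u_\delta(m_t)\|^2\big),\\
Q_\delta&=\sum_{t=1}^{T}\big(\|y_t-u_\delta(m_t)\|^2-\|y_t-u_\delta(m_{t-1})\|^2\big).
\end{align*}
Since $\|\dot u\|\le2B$,
\begin{equation}\label{e:start}
\mE\|y_1-u_\delta(0)\|^2\le4B^2h^2\,\mE(1+\delta)^2=\tfrac{16}3B^2h^2 .
\end{equation}
The function $\varphi_\delta$ is convex, so
$\alpha_t\varphi_\delta(m_t)\le\int_{\tau_t}^{\tau_{t+1}}\varphi_\delta$ for $1\le t<T$. Also,
$\sum_{t<T}\alpha_t(F_t+F_{t+1})=2\sum_{t\le T}|I_t|F_t$. Hence \eqref{e:sf} yields
\begin{equation}\label{e:P}
P_\delta\le-2\sum_{t=1}^T|I_t|F_t+2\int_0^{\tau_T}\varphi_\delta\,d\tau+\sum_{t=1}^{T-1}\xi_t .
\end{equation}
Next, the chain rule and \eqref{e:kernel} give
\[
\mE Q_\delta=2\int\sum_{t=1}^T\pi_t(\sigma)\la-\dot u(\sigma),y_t-u(\sigma)\ra\,d\sigma .
\]
For almost every $\sigma$ we can write $-\dot u(\sigma)=a+b$, with $a\in\partial l(u(\sigma))$ and
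$b\in\partial r(u(\sigma))$. Then $\|b\|\le3B$ and, for every $t$,
\[
\la a+b,y_t-u(\sigma)\ra\le F_t-f(u(\sigma))-\la b,z_t-y_t\ra .
\]
Multiply by $\pi_t(\sigma)$, sum over $t$, and apply the Cauchy--Schwarz inequality to the term
containing $b$. Integrating in $\sigma$, we obtain from \eqref{e:kernel} and Lemma~\ref{lem:cancel}
\begin{equation}\label{e:Q}
\mE Q_\delta\le2\sum_{t=1}^T|I_t|F_t-2\int_0^{\tau_T}\mE[(1+\epsilon\delta)\varphi_\delta]\,d\tau
+\tfrac{51}2B^2h^2 .
\end{equation}

When the mean of \eqref{e:P} is added to \eqref{e:Q}, the function values cancel, except for
\[
W=-2\epsilon\int_0^{\tau_T}\mE[\delta\varphi_\delta]\,d\tau .
\]
If $R=+\infty$, then $W=0$. Otherwise, since $\varphi_\delta(\tau)$ is non-increasing in $\delta$,
\[
-\mE[\delta\varphi_\delta]=\frac12\int_0^1\delta(\varphi_{-\delta}-\varphi_\delta)\,d\delta
\le\frac14(\varphi_{-1}-\varphi_1).
\]
Let $e=f\circ u-f_*$. We have $e\le e(0)\le2BR$, because $f$ has a subgradient of norm at most $2B$
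at $x_1$. Using \eqref{e:decay} and $\epsilon R=Bh$, we find
\[
W\le\frac\epsilon2\Big(\frac1{1-\epsilon}\int_0^\infty e-\frac1{1+\epsilon}\int_{2h}^\infty e\Big)
\le\frac\epsilon2\Big(\frac{\epsilon R^2}{1-\epsilon^2}+4BRh\Big)\le\frac83B^2h^2 .
\]
By \eqref{e:decomp}--\eqref{e:Q}, there is therefore a $\delta$ such that
\[
\|y_T-u_\delta(\tau_T)\|^2\le34B^2h^2+\sum_{t=1}^{T-1}\xi_t .
\]
It remains to compare $u_\delta(\tau_T)$ with $u(\tau_T)$. The shift by $(1+\delta)h$ moves $u$ by at
most $4Bh$. The dilation is trivial if $R=+\infty$. Otherwise, by \eqref{e:decay}, it moves $u$ by at
most $R|\log(1+\epsilon\delta)|\le2Bh$.
\end{proof}

\section{Applications to Splitting Algorithms}

When the functions involved are $B$-Lipschitz, the algorithms studied in \cite{LRVZ} satisfy
\eqref{e:mf} with $\xi_t=O(B^2\alpha_t^2)$, so Proposition~\ref{pro:l2} applies to each of them. We
now examine when its conclusion can be improved. A method is said to have order $p$ if, for a constant
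stepsize $\alpha$ and for fixed $B$ and $\tau_T$, the distance $\|x_T-u(\tau_T)\|$ is $O(\alpha^p)$
uniformly over all instances.

\subsection{Subgradient and Incremental Proximal Methods}\label{sec:others}

The subgradient method $x_{t+1}=x_t-\alpha_tg_t$, with $g_t\in\partial f(x_t)$, is a special case of
the projected, forward-backward, and incremental methods. It satisfies \eqref{e:mf} with
$\xi_t=B^2\alpha_t^2$. An example of a familiar type (compare \cite{BFGT}) gives equality in
Proposition~\ref{pro:l2}. On $\mR^{T-1}$, take
\[
f(x)=B\max\{0,-x^1,\dots,-x^{T-1}\},\qquad x_1=0,
\]
and let $-g_t/B$ be the $t$th basis vector. The flow is constant, while
$\|x_T\|^2=B^2\sum_{t<T}\alpha_t^2$.

Using only proximal steps does not by itself improve the order. Consider the incremental iteration
$x_{t+1}=\prox_{\alpha r_2}(\prox_{\alpha r_1}(x_t))$ on $\mR^2$, with $x_1=0$,
$\kappa=(T-1)^{-1/2}$, and
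\[
r_1(\omega,\zeta)=\max\{-\omega,-2\omega\},\qquad
r_2(\omega,\zeta)=\max\{2\omega,\omega-\kappa\zeta\}.
\]
The origin minimizes $r_1+r_2$, so the flow is again constant. As long as $\omega\ge-\alpha$, the first
proximal step adds $(\alpha,0)$ and the second returns to the line $\omega=-\kappa\zeta$. This gives
$x_t=\frac{(t-1)\alpha\kappa}{1+\kappa^2}(-\kappa,1)$ for $t\le T$, and thus
$\|x_T\|^2\ge\alpha\tau_T/2$.

\subsection{Douglas--Rachford Splitting}

We use the variable-stepsize form of the method considered in \cite{LRVZ}.

\begin{alg}\label{alg:dr}
Given $x_1\in\mcH$, set $x_{t+1}=D_{\alpha_t}(x_t)$ for every $t\in\mN^*$, where
\[
D_\alpha(x)=x+\prox_{\alpha r}\big(2\prox_{\alpha l}(x)-x\big)-\prox_{\alpha l}(x).
\]
\end{alg}

The method originated as a time-stepping scheme for the heat equation \cite{DR}. Lions and Mercier
\cite{LM} showed that $D_\alpha$ is nonexpansive, and proved convergence to the flow as $\alpha\to0$,
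without a rate. The order is $1$ for smooth functions \cite{FRV}, and for linear problems under
regularity assumptions \cite{HOS}. The proximal point method, which does not split $f$, has order $1$
even for nonsmooth $f$ \cite{Rulla,NSV}. We show that nonsmooth splitting lies strictly between this
and the order $1/2$ of Proposition~\ref{pro:l2}. With $S_T$ as in \eqref{e:S}, set
\[
\Delta_T=\min\{BS_T,\ R+B\alpha_1\}.
\]

\begin{thm}\label{thm:upper}
Under Assumption~\ref{ass}, the iterates of Algorithm~\ref{alg:dr} satisfy, for every $T\ge2$,
\[
\|x_T-u(\tau_T)\|\le15\,\Delta_T\le15B\Big(\sum_{t=1}^{T-1}\alpha_t^3\Big)^{1/3}.
\]
\end{thm}

\begin{proof}
We first pass to the non-stationary form of the iteration studied in \cite{LT}. Let $y_1=z_1=x_1$,
$v_1\in\partial l(x_1)$, and $w_1\in\partial r(x_1)$ with $\|w_1\|\le B$. Define $z_{t+1}$, $y_{t+1}$,
$w_{t+1}\in\partial r(z_{t+1})$, and $v_{t+1}\in\partial l(y_{t+1})$ by
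\begin{align*}
z_{t+1}&=\prox_{\alpha_tr}(y_t-\alpha_tv_t)=y_t-\alpha_t(v_t+w_{t+1}),\\
y_{t+1}&=\prox_{\alpha_tl}(z_{t+1}+\alpha_tv_t)=z_{t+1}-\alpha_t(v_{t+1}-v_t).
\end{align*}
Then $\|v_t\|\le B$ and $D_{\alpha_t}(y_t+\alpha_tv_t)=y_{t+1}+\alpha_tv_{t+1}$. Since $D_{\alpha_t}$
is nonexpansive,
\[
\|x_{t+1}-y_{t+1}-\alpha_{t+1}v_{t+1}\|\le\|x_t-y_t-\alpha_tv_t\|+B(\alpha_t-\alpha_{t+1}).
\]
Summing, we get
\begin{equation}\label{e:xy}
\|x_t-y_t\|\le2B\alpha_1 .
\end{equation}
Suppose that $R<+\infty$. Let $x_*$ be the minimizer closest to $x_1$, and take
$v_*\in\partial l(x_*)\cap(-\partial r(x_*))$. The point $x_*+\alpha v_*$ is fixed by $D_\alpha$, so the
same argument gives
\begin{equation}\label{e:bounded}
\|x_t-x_*\|\le R+2B\alpha_1,\qquad\text{hence}\qquad\|x_T-u(\tau_T)\|\le2R+2B\alpha_1 .
\end{equation}
If $R<2BS_T$, the last bound is at most $6BS_T$ and we are done. From now on, $2BS_T\le R$.

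We claim that $\{y_t\}$ is split Fej\'er, with errors that telescope as they do for the proximal point
method in \cite{NSV}. Set $\alpha_0=\alpha_1$, $v_0=v_1$, $q_t=v_t+w_t$, and $\nu_t=v_t-v_{t-1}$, so that
\[
y_{t+1}=y_t-\alpha_tq_{t+1},\qquad z_t=y_t+\alpha_{t-1}\nu_t .
\]
For $x\in\dom f$, the subgradient inequalities at $y_{t+1}$ and $z_{t+1}$ give
\[
F_{t+1}-f(x)\le\la q_{t+1},y_{t+1}-x\ra+\alpha_t\la w_{t+1},\nu_{t+1}\ra .
\]
Expanding $\|y_t-x\|^2=\|y_{t+1}-x+\alpha_tq_{t+1}\|^2$, we deduce
\begin{equation}\label{e:a}
\begin{split}
\|y_{t+1}-x\|^2\le{}&\|y_t-x\|^2-2\alpha_t(F_{t+1}-f(x))\\
&+\alpha_t^2\big(2\la w_{t+1},\nu_{t+1}\ra-\|q_{t+1}\|^2\big).
\end{split}
\end{equation}
The subgradient inequalities at $y_t$ and $z_t$ give
\begin{align}
F_t-F_{t+1}&\le\la v_t,y_t-y_{t+1}\ra+\la w_t,z_t-z_{t+1}\ra\nonumber\\
&=\alpha_t\big(\la q_t,q_{t+1}-\nu_{t+1}\ra+\la v_t,\nu_{t+1}\ra\big)
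+\alpha_{t-1}\la w_t,\nu_t\ra\nonumber\\
&\le\alpha_t\big(\tfrac12\|q_t\|^2+\tfrac12\|q_{t+1}\|^2-\la w_{t+1},\nu_{t+1}\ra\big)
+\alpha_{t-1}\la w_t,\nu_t\ra .\label{e:b}
\end{align}
In the last step we used
$2\la q_t,q_{t+1}-\nu_{t+1}\ra\le\|q_t\|^2+\|q_{t+1}-\nu_{t+1}\|^2$ and
$q_{t+1}-v_t=w_{t+1}+\nu_{t+1}$. By \eqref{e:a} and \eqref{e:b}, inequality \eqref{e:sf} holds with
\[
\xi_t=\frac{\alpha_t^2}2\big(\|q_t\|^2-\|q_{t+1}\|^2\big)+\alpha_t^2\la w_{t+1},\nu_{t+1}\ra
+\alpha_t\alpha_{t-1}\la w_t,\nu_t\ra .
\]
Monotonicity of $\partial l$ implies $\la q_t,\nu_t\ra\le0$, and therefore
\[
\la w_t,\nu_t\ra\le-\la v_t,\nu_t\ra\le\tfrac12\big(\|v_{t-1}\|^2-\|v_t\|^2\big).
\]
The weights $\alpha_t^2$ and $\alpha_t\alpha_{t-1}$ are non-increasing, so summation by parts yields
\[
\sum_{t=1}^{T-1}\xi_t\le\frac{\alpha_1^2}2\big(\|q_1\|^2+2\|v_1\|^2\big)\le3B^2S_T^2 .
\]
Theorem~\ref{thm:split} and \eqref{e:xy} now give
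$\|x_T-u(\tau_T)\|\le(8+\sqrt{37})BS_T\le15BS_T$. Together with \eqref{e:bounded}, this proves the
statement.
\end{proof}

For the stepsizes of \cite{LRVZ}, the bound is uniform in time.

\begin{corollary}\label{cor:poly}
Let $l$ and $r$ be convex and $B$-Lipschitz, let $d(x_1,\mcX)\le R$ with $0<R<+\infty$, and let
$\alpha_t=\alpha t^{-\theta}$ with $\theta\in\left]0,1\right]$. Then
\begin{equation}\label{e:uniform}
\sup_{t\in\mN^*}\|x_t-u(\tau_t)\|\le15\Big(\alpha B+\big(\alpha^2B^2R/\theta\big)^{1/3}\Big).
\end{equation}
Moreover, $\{x_t\}$ converges weakly to a minimizer, whose distance to the weak limit of $u$ obeys the
same bound. The convergence is strong if every trajectory of the flow converges strongly.
\end{corollary}

\begin{proof}
Since $\tau_{t+1}\ge t\alpha_{t+1}$, we have
$S_T^3\le\alpha_1^3+(R/B)\sum_{t\ge1}\alpha_{t+1}^2/t$. The series is at most
$2\alpha^2\sum_{t\ge2}t^{-1-2\theta}\le\alpha^2/\theta$, which gives \eqref{e:uniform}.

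The rest is the usual argument for almost-orbits \cite{MK}. Let $u^k$ be the flow starting at $x_k$,
and let $\varepsilon_k=\sup_{t\ge k}\|x_t-u^k(\tau_t-\tau_k)\|$. By \eqref{e:bounded}, we may apply
Theorem~\ref{thm:upper} from $x_k$ with $R+2B\alpha$ in place of $R$. As
$\sum_{t\ge1}\alpha_{k+t}^2/t\to0$, we get $\varepsilon_k\to0$. Each $u^k$ converges weakly to some
$p_k\in\mcX$ \cite{Bruck}, and $\tau_t\to+\infty$. So all weak cluster points of the bounded sequence
$\{x_t\}$ lie within $\varepsilon_k$ of $p_k$, for every $k$. There is thus exactly one, it belongs to
$\mcX$, and it lies within $\varepsilon_1$ of $p_1$. If the $u^k$ converge strongly, then
$\limsup_t\|x_t-p_k\|\le\varepsilon_k$ for every $k$, and $\{x_t\}$ is a Cauchy sequence.
\end{proof}

By Section~\ref{sec:others}, the subgradient method admits no such uniform bound when $\theta\le1/2$,
even if it starts at a minimizer.

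\subsection{Sharpness for Douglas--Rachford Splitting}

Our second main result shows that Theorem~\ref{thm:upper} is sharp for every choice of its parameters.
We have not optimized the constants.

\begin{thm}\label{thm:lower}
Let $\{\alpha_t\}$ be positive and non-increasing, and let $T\ge2$, $B>0$, and
$R\in\left]0,+\infty\right]$. There are convex $B$-Lipschitz functions $l$ and $r$ on a Euclidean
space, and a point $x_1$ with $d(x_1,\mcX)\le R$, such that the iterates of Algorithm~\ref{alg:dr}
satisfy
\[
\|x_T-u(\tau_T)\|\ge\Delta_T/1100 .
\]
If $\alpha_t=\alpha$ for all $t$, there are also convex $B$-Lipschitz functions $l$ and $r$ on $\mR^3$,
and a point $x_1$ with $d(x_1,\mcX)\le B\tau_T$, such that
\[
\|x_T-u(\tau_T)\|\ge B\alpha^{2/3}\tau_T^{1/3}/1100 .
\]
\end{thm}

In the examples, $l$ has a straight valley, and the valley of $r$ oscillates around it. The algorithm
keeps one proximal point in each valley. It only accumulates the signed gap between the two, and this
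sum stays small. The flow cannot be in both valleys, and it meets a part of $l$ that pushes it
sideways. The following lemma carries out the construction.

\begin{lemma}\label{lem:example}
Let $n,K\in\mN^*$, let $0=\mu_0<\dots<\mu_n\le\tau_T$, and let $a_1,\dots,a_n>0$. Set
\[
h_j=\frac{\mu_j-\mu_{j-1}}K,\qquad L_j=\sqrt K\,a_j,\qquad E=\Big(\sum_{j=1}^nL_j^2\Big)^{1/2}.
\]
Assume, for every $j$, that $h_j\ge\max\{E,\alpha_1\}$ and that $a_j\le\alpha_t$ whenever
$\tau_t<\mu_j$. Then there are convex $5$-Lipschitz functions $l$ and $r$ on $\mR^{2n+1}$, and a point
$x_1$, such that
\[
d(x_1,\mcX)\le3E\max_j\frac{\mu_j}{h_j},\qquad \|x_T-u(\tau_T)\|\ge\frac E{108}.
\]
\end{lemma}

\begin{proof}
\emph{The functions.} Write points as $(s,\omega,\zeta)\in\mR^n\times\mR^n\times\mR$, with coordinates
as superscripts, and put $\sigma^j=s^j/L_j$. Note that $a_j\le L_j\le E\le h_j$. Let $\psi\ge0$ be
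defined by
\[
\psi(3K)=0,\qquad-\psi'(\sigma)=\min\{3,\max\{0,3-\sigma/K\}\}.
\]
Let $\beta(\sigma)=\sin^2(2\pi\sigma)$ on $[0,1/2]$, and $\beta=0$ elsewhere. Given parameters
$c_{ji}\in[0,1]$, for $1\le j\le n$ and $0\le i<K$, set
\[
\chi_{ji}(\sigma)=(1-c_{ji})\beta(\sigma-i)-c_{ji}\beta(\sigma-i-\tfrac12),\qquad
\chi_j=\sum_{i=0}^{K-1}\chi_{ji}.
\]
Let $\rho_j=a_j^2/(240h_j)$, $\kappa_j=27\rho_j/E\le1$, and $\gamma^j(s)=\rho_j\chi_j(\sigma^j)$. Define
\begin{gather*}
l=\max_{1\le j\le n}\max\big\{|\omega^j|,\ 2|\omega^j|-\kappa_j\zeta\big\},\\
r=\max_{\|w\|\le3}r_w,\qquad
r_w=\sum_{j=1}^n\frac{L_j^2}{h_j}\psi(\sigma^j)+\la w,\omega-\gamma(s)\ra .
\end{gather*}
The function $l$ is convex and $\sqrt5$-Lipschitz. Moreover,
\[
\frac{\partial r_w}{\partial s^j}=-\frac{L_j}{h_j}V_j(\sigma^j,w),\qquad
V_j(\sigma,w)=-\psi'(\sigma)+\frac{w^j}{240K}\chi_j'(\sigma).
\]
The function $\chi_j'$ is $8\pi^2$-Lipschitz and vanishes outside $\left]0,K\right[$. Since
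$24\pi^2<240$, $V_j(\cdot,w)$ is non-increasing for $\|w\|\le3$. Consequently $r_w$ is convex, and
\begin{equation}\label{e:speed}
V_j=3\ \text{ for }\sigma\le0,\qquad V_j\ge2\ \text{ for }\sigma\le K,\qquad
0\le V_j\le3\ \text{ always}.
\end{equation}
As $\sum_jL_j^2/h_j^2\le1$, the function $r$ is convex and $3\sqrt2$-Lipschitz. Since $r_w$ is affine
in $w$, the subgradients of $r$ are the gradients $\nabla r_w$ for which $w$ attains the maximum.

Let $x_1$ have coordinates $\sigma^j=-3\mu_{j-1}/h_j$, $\omega=0$, and $\zeta=0$. The function $f=l+r$
is nonnegative, and it vanishes where $\sigma^j=3K$ for all $j$, $\omega=0$, and $\zeta=0$. This gives
the bound on $d(x_1,\mcX)$.

\emph{The flow.} We show that $\zeta(\tau_T)>E/108$ along the flow, whatever the $c_{ji}$. Since $l$
does not depend on $s$, we have $h_j\dot\sigma^j=V_j(\sigma^j,w)$ for some maximizing $w$. By
\eqref{e:speed}, $\|\dot s\|\le3$, and $\sigma^j$ crosses $\left]0,K\right[$ entirely during the time
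interval $\left]\mu_{j-1},\mu_j\right[$. Where $\omega\ne\gamma(s)$, we have
$w=3(\omega-\gamma(s))/\|\omega-\gamma(s)\|$. Since $l$ is $2$-Lipschitz in $\omega$ and $\gamma$ is
$(2\pi/240)$-Lipschitz, at almost all such times
\[
\frac d{d\tau}\|\omega-\gamma(s)\|\le-3+2+\frac{6\pi}{240}<0 .
\]
Hence $\omega=\gamma(s)$ at all times, and at most one coordinate of $\omega$ is nonzero.

The coordinate $\zeta$ is non-decreasing. Suppose that $\zeta(\tau_T)\le E/108$, so that
$0\le\kappa_j\zeta\le\rho_j/4$ on $[0,\tau_T]$. Whenever $|\chi_j(\sigma^j)|>1/4$, the only active piece
of $l$ is $2|\omega^j|-\kappa_j\zeta$, and $\dot\zeta=\kappa_j$. Now $\beta>1/2$ on an interval of length
$1/4$, and $\max\{c_{ji},1-c_{ji}\}\ge1/2$. So $|\chi_j|>1/4$ on a set of measure at least $K/4$, in
which $\sigma^j$ spends a time at least $Kh_j/12$. Thus
\[
\zeta(\tau_T)\ge\sum_{j=1}^n\frac{\kappa_jKh_j}{12}=\frac{27}{2880}E>\frac E{108},
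\]
a contradiction.

\emph{The iterates.} Write $x_t=(s_t,\omega_t,\zeta_t)$. It remains to choose $c=(c_{ji})$ so that
$\zeta_T=0$. The function $r$ depends continuously on $c$ in the uniform norm. So its proximity
operators, and hence $x_1,\dots,x_T$, depend continuously on $c$. The continuous function
$\sum_{t=1}^T\chi_{ji}(\sigma_t^j)$ of $c$ is nonnegative when $c_{ji}=0$ and nonpositive when
$c_{ji}=1$. By the Poincar\'e--Miranda theorem, we can fix $c$ such that
\begin{equation}\label{e:balance}
\sum_{t=1}^T\chi_{ji}(\sigma_t^j)=0\qquad\text{for all }j\text{ and }i .
\end{equation}

Since $l$ does not depend on $s$, the vector $s_{t+1}$ is the $s$-component of the point returned by
$\prox_{\alpha_tr}$ at step $t$. Thus, for some $\|w_t\|\le3$,
\begin{equation}\label{e:clock}
h_j(\sigma_{t+1}^j-\sigma_t^j)=\alpha_tV_j(\sigma_{t+1}^j,w_t).
\end{equation}
In particular, $\sigma_t^j$ is non-decreasing in $t$. We claim that
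\begin{equation}\label{e:window}
0<\sigma_t^j<K\quad\Longrightarrow\quad\mu_{j-1}<\tau_t<\mu_j .
\end{equation}
By \eqref{e:speed} and \eqref{e:clock}, $h_j\sigma_t^j\le3(\tau_t-\mu_{j-1})$, with equality if
$\sigma_t^j\le0$. This proves $\tau_t>\mu_{j-1}$. Let $k<t$ be the last index with $\sigma_k^j\le0$.
Then $\tau_{k+1}>\mu_{j-1}$, so $\mu_{j-1}-\tau_k<\alpha_k\le h_j$. It follows that
\[
Kh_j>h_j\sigma_t^j\ge3(\tau_k-\mu_{j-1})+2(\tau_t-\tau_k)>2(\tau_t-\mu_{j-1})-h_j .
\]
Hence $\tau_t-\mu_{j-1}<Kh_j$, which proves \eqref{e:window}.

For $t\le T$, let $\Omega_t=\sum_{k=1}^t\gamma(s_k)$. By \eqref{e:balance} and monotonicity,
$\Omega_t^j=0$ unless $\sigma_t^j\in\left]i,i+1\right[$ for some $0\le i<K$. In that case only the
indices $k\le t$ with $\sigma_k^j\in\left]i,i+1\right[$ contribute. By \eqref{e:window}, this happens
for at most one $j$, and then $a_j\le\alpha_k$ for all $k\le t$. By \eqref{e:speed} and
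\eqref{e:clock}, the contributing values $\sigma_k^j$ are at least $2a_j/h_j$ apart. So there are at
most $1+h_j/(2a_j)\le2h_j/a_j$ of them. Thus $\Omega_t$ has at most one nonzero coordinate, of size at
most $2\rho_jh_j/a_j\le a_j$, and
\begin{equation}\label{e:small}
\|\Omega_t\|\le\alpha_t .
\end{equation}

Finally, we show by induction that $x_t=(s_t,\Omega_t,0)$ for $t\le T$. This holds for $t=1$. If it
holds for some $t<T$, then $(0,\Omega_t/\alpha_t,0)\in\partial l(s_t,0,0)$, so
$\prox_{\alpha_tl}(x_t)=(s_t,0,0)$. The second proximal step is applied to $(s_t,-\Omega_t,0)$. It
returns $(s_{t+1},\omega,0)$, where $\omega$ minimizes
\[
3\alpha_t\|\omega-\gamma(s_{t+1})\|+\tfrac12\|\omega+\Omega_t\|^2 .
\]
By \eqref{e:small}, $\|\gamma(s_{t+1})+\Omega_t\|=\|\Omega_{t+1}\|\le3\alpha_t$, so
$\omega=\gamma(s_{t+1})$. Therefore $x_{t+1}=(s_{t+1},\Omega_{t+1},0)$. In particular, $\zeta_T=0$.
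\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Replacing $(l,r,x_1)$ by $(\lambda^2l(\cdot/\lambda),\lambda^2r(\cdot/\lambda),\lambda x_1)$ multiplies
the iterates, the flow, the Lipschitz constants, and $d(x_1,\mcX)$ by $\lambda$. We may thus take
$B=1$. Let $\Lambda=\min\{R,S_T\}$, so that $\Delta_T\le\Lambda+\alpha_1$. It is enough to find one
instance with error at least $\alpha_1/2$ and one with error at least $\Lambda/1080$.

On $\mR$, take $l(x)=x/2$, $r(x)=\max\{-x/2,-x\}$, and $x_1=0\in\mcX$. Then $u=0$, and $x_t=\alpha_1/2$
for all $t\ge2$. This instance serves both purposes if $\Lambda<2\alpha_1$.

Suppose that $\Lambda\ge2\alpha_1$. Set $K=1$, $\mu_0=0$, $h_j=\Lambda(1+\mu_{j-1}/R)$, and
$\mu_j=\mu_{j-1}+h_j$. Let $n$ be the largest index with $\mu_n<\tau_T$. For $0\le j\le n$, let
$\bar a_j=\alpha_t$, where $\tau_t\le\mu_j<\tau_{t+1}$. The stepsizes $\alpha_t$ with
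$\mu_j\le\tau_t<\mu_{j+1}$ are at most $\bar a_j$, and their sum is at most
$h_{j+1}+\alpha_1\le\frac32h_{j+1}$. Therefore
\[
\Lambda^3\le S_T^3\le\frac32\Lambda\sum_{j=0}^n\bar a_j^2 .
\]
Since $\bar a_0=\alpha_1\le\Lambda/2$, we get $n\ge1$ and $\sum_{j=1}^n\bar a_j^2\ge\Lambda^2/4$. Choose
$a_j\in\left]0,\bar a_j\right]$ so that $E=\Lambda/2$. The hypotheses of Lemma~\ref{lem:example} hold,
and $\mu_j/h_j\le1+R/\Lambda\le2R/\Lambda$. We obtain $5$-Lipschitz functions with $d(x_1,\mcX)\le3R$
and error at least $\Lambda/216$. Scaling by $\lambda=1/5$ proves the first assertion.

For the second, let $k=\lfloor(T-1)^{1/3}\rfloor$. Apply Lemma~\ref{lem:example} with $n=1$, $K=k^2$,
$a_1=\alpha$, and $\mu_1=k^3\alpha$, so that $h_1=E=k\alpha$. After scaling by $1/5$, we have
$d(x_1,\mcX)\le\tau_T$, and the error is at least $k\alpha/540\ge\alpha(T-1)^{1/3}/1080$.
\end{proof}

We end with some consequences of the two theorems.

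\begin{rem}\
\begin{enumerate}
\item For a constant stepsize $\alpha$ and $R=+\infty$, the worst-case error is comparable to
$B\alpha^{2/3}\tau_T^{1/3}$ in every dimension at least three. The exponent $2/3$ is also known for the
Crank--Nicolson approximation of linear semigroups with data in the domain of the generator
\cite{BT}, where no splitting is involved.
\item For a constant stepsize $\alpha$ and $\alpha B\le R<+\infty$, comparing \eqref{e:S} with an
integral shows that the worst-case error is comparable to
\[
\min\Big\{R,\ \big(\alpha^2B^2R\,\log(1+B\tau_T/R)\big)^{1/3}\Big\}.
\]
So, as $\alpha\to0$, the number of iterations needed to reach an error of order $R$ is exponential in
$R^2/(\alpha B)^2$. For the subgradient method, about $R^2/(\alpha B)^2$ iterations suffice.
\item The iterates stay at a bounded distance from the flow, for all Lipschitz convex $l$ and $r$ on
$\ell^2$, if and only if $\sum_t\alpha_t^3<+\infty$. Sufficiency is Theorem~\ref{thm:upper}. For
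necessity, take the instances of Theorem~\ref{thm:lower} with $B=2^{-k}$, $R=+\infty$, and horizons
$T_k$ such that $S_{T_k}\ge4^k$. Normalize each so that $x_1=0$ and $l(0)=r(0)=0$, and form their
orthogonal sum. Both the algorithm and the flow act on it componentwise.
\end{enumerate}
\end{rem}

\end{document}
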